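\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Data-Driven Event- and Self-Triggered Control Beyond One Step: Limits of LMIs and Exact Alternatives}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether event- and self-triggering schemes for unknown discrete-time linear systems can be certified from noisy data without conservatism. The data confine the plant to a matrix ellipsoid. If the input is held for $h=1$ step, the S-lemma yields exact linear matrix inequalities (LMIs). We prove that exact LMIs do not exist for any $h\ge2$ and almost every nominal state matrix, provided that the ellipsoid is small enough and the numbers of states and inputs satisfy $n\ge30h^2+hm$. If the nominal plant has a quadratic event-triggering certificate, then the set of certificates valid for all consistent plants is described by no LMI, whatever its size and auxiliary variables, even after an invertible $C^1$ change of variables. The same holds for the set of valid self-triggering matrices, for nonzero thresholds and almost every transmitted state. For fixed $h$, both conditions can nevertheless be decided exactly in polynomial time, and co-design can be solved in polynomial time to any prescribed accuracy. For arbitrary $h$, we give a self-triggering LMI of polynomial size which, for small ellipsoids and up to an explicit second-order term, loses at most a factor $\sqrt3$ in the radius. Achieving any constant factor below $\sqrt2$ is NP-hard.
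\end{abstract}

\section{Introduction}
A networked controller saves communication by holding its input over several time steps. An event-triggering scheme (ETS) ends the hold when a monitored condition fails \cite{Tabuada,Girard}. A self-triggering scheme (STS) computes the length of the hold in advance. In both cases, the guarantees rest on a prediction of the state several steps ahead.

When the plant is known only through noisy data, this prediction must cover every plant that explains the data. For one step the problem is solved. Under a quadratic noise bound the consistent plants form a matrix ellipsoid, and the matrix S-lemma \cite{Waarde} or Petersen's lemma \cite{Bisoffi} turns quadratic stabilization into an \emph{equivalent} linear matrix inequality (LMI).

For longer holds, the available LMIs are only sufficient. Wildhagen \emph{et al.} \cite{WildhagenA,WildhagenB} bound the effect of sampling by quadratic constraints, or enclose the lifted system matrices in new ellipsoids. Wang \emph{et al.} \cite{Wang}, whose setting we adopt, co-design an ETS through a discrete-time looped functional and derive an STS from the lifted ellipsoids. They point to richer functionals as a way to reduce conservatism further. For known models, looped functionals can indeed be lossless \cite{Briat}. With data, the difficulty is that one unknown matrix acts at every step, so the prediction is nonlinear in the uncertainty; see also \cite{Koehler}. For a related finite-horizon problem, Couthures \emph{et al.} \cite{Couthures} give an exact formulation with a rank constraint, whose convex relaxation may be conservative.

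This leaves a basic question: \emph{is there a lossless multi-step counterpart of the one-step LMIs, and if not, what can be computed instead?} Our answers are as follows, with $h$ the length of the hold, $n$ the number of states and $m$ the number of inputs.
\begin{enumerate}
\item[\textbf{c1)}] Let $h\ge2$ and $n\ge30h^2+hm$. For almost every nominal state matrix, and for all input matrices, gains and thresholds that admit a nominal quadratic certificate, the ETS analysis and co-design sets have no exact LMI description once the ellipsoid is small enough. No invertible $C^1$ change of variables helps (Theorem~\ref{th:ets}). The same holds for the STS with $n\ge7h^2$, nonzero thresholds and a nondegenerate nominal trajectory (Theorem~\ref{th:sts}).
\item[\textbf{c2)}] For fixed $h$ and rational data, the ETS and STS conditions can be decided exactly in polynomial time. The optimal co-design margin can be attained within $\delta$ in time polynomial in the input length and $\log(1/\delta)$ (Theorem~\ref{th:exact}).
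\item[\textbf{c3)}] For every $h$ and $n$, a new STS LMI loses at most a factor $\sqrt3$ in the radius of a small ellipsoid, up to an explicit second-order term (Theorem~\ref{th:lmi}). When $h$ is part of the input, any constant factor below $\sqrt2$ is NP-hard to achieve (Theorem~\ref{th:hard}).
\end{enumerate}

Convex semialgebraic sets without an LMI description were discovered by Scheiderer \cite{Scheiderer}. We use his local sum-of-squares obstruction, in the elementary form developed by Fawzi \cite{Fawzi}. The main work here is to locate this obstruction in the certificate sets of a \emph{given}, typical plant under a single noise bound. We find it in a tangent cone, which makes the conclusion independent of coordinates. Contribution c2) builds on algorithms for few quadratic equations \cite{Barvinok,GP}, and c3) on the noncommutative Khintchine and Grothendieck inequalities \cite{HM,NRV,BRS}.

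Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:obs} develops the obstruction. Sections~\ref{sec:ets} and~\ref{sec:sts} treat the ETS and the STS. Section~\ref{sec:ex} gives an example with eight states, and Section~\ref{sec:con} concludes.

\emph{Notation.} $\Sy^h$ is the space of real symmetric $h\times h$ matrices, and $\nu:=h(h+1)/2$ is its dimension. We write $\langle\cdot,\cdot\rangle$ for the trace inner product, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|x\|_P^2:=x^\top Px$ for any symmetric $P$. The $e_i$ are unit coordinate vectors, and $\Pi_{\mathcal V}$ is the orthogonal projector onto $\mathcal V$. Quadratic maps are homogeneous. If $\G$ is one, $\G(\cdot,\cdot)$ is its symmetric bilinear map, and $\xi,\xi'$ are \emph{$\G$-orthogonal} if $\G(\xi,\xi')=0$.

\section{Preliminaries}\label{sec:pre}
\subsection{Data and certificates}
The plant is $x(t+1)=Ax(t)+Bu(t)$, with unknown $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$. As in \cite{Wang}, an offline record satisfies $X_+=AX+BU+B_wW_d$, where the unknown noise obeys
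\begin{equation}\label{eq:noise}
W_dQ_dW_d^\top+W_dS_d+S_d^\top W_d^\top+R_d\succeq0,\quad Q_d\prec0 .
\end{equation}

\begin{Assumption}[\emph{Data}]\label{as:data}
$B_w$ is invertible, $[X^\top\ U^\top]^\top$ has full row rank, and \eqref{eq:noise} holds strictly for some $(A,B)$.
\end{Assumption}

This assumption is in force throughout. Completing the square \cite{Bisoffi} shows that the consistent plants form an ellipsoid
\begin{equation}\label{eq:sigma}
\Sigma_\eps=\big\{[\hat A\ \ \hat B]+\eps L\Delta R\ \big|\ \|\Delta\|\le1\big\}
\end{equation}
with square invertible $L$ and $R$. We call $(\hat A,\hat B)$ the nominal plant, regard $L,R$ as the shape, and call $\eps>0$ the radius. For instance, a noise-free record with $B_w=I$ and the bound $W_dW_d^\top\preceq\eps^2I$ gives $L=I$, and the nominal plant is the true one.

Let $B_h:=\sum_{j<h}A^jB$, and define $\hat B_h$ likewise. For thresholds $\sigma_1,\sigma_2\in[0,1)$, the triggering function of \cite{Wang} is
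\[
\rho_\Omega(x,\bar x):=\sigma_1\|x\|_\Omega^2+\sigma_2\|\bar x\|_\Omega^2-\|x-\bar x\|_\Omega^2 ,
\]
where $\bar x$ is the last transmitted state and $u=K\bar x$.

\begin{Definition}[\emph{Certificate sets}]
The ETS co-design set $\mathcal E(\eps)$ consists of all $(P,\Omega,K)$ with $P,\Omega\succ0$ such that
\begin{equation}\label{eq:ets}
\|x\|_P^2-\|A^hx+B_hK\bar x\|_P^2-\rho_\Omega(x,\bar x)>0
\end{equation}
for all $(x,\bar x)\ne0$ and all $[A\ B]\in\Sigma_\eps$. The analysis set $\mathcal E_K(\eps)$ consists of the pairs $(P,\Omega)$ for a fixed $K$. Given $K$ and a transmitted state $x_0$, the STS set $\mathcal S(\eps)$ consists of all $\Omega\succ0$ such that
\begin{equation}\label{eq:sts}
\rho_\Omega\big((A^h+B_hK)x_0,\,x_0\big)\ge0\quad\forall[A\ B]\in\Sigma_\eps .
\end{equation}
\end{Definition}

The dynamic ETS of \cite{Wang} samples every $h$ steps and keeps a variable $\eta\ge0$ whose increment is at most $\rho_\Omega$. Inequality \eqref{eq:ets} makes $\|x\|_P^2+\eta$ decrease at the sampling instants. A looped functional is a device for proving \eqref{eq:ets}, since it cancels over one sampling interval. Periodic sampling is the case $\sigma_1=\sigma_2=0$. Condition \eqref{eq:sts} is the one for which \cite[Theorem 3]{Wang} gives a sufficient LMI.

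\begin{Definition}[\emph{LMI sets}]
An \emph{LMI set} is a set $\{p\mid\exists y:\mathcal A(p,y)\succeq0\}$, where $\mathcal A$ is an affine symmetric matrix function of any finite size with any real coefficients. A certificate set is \emph{LMI-equivalent} if a $C^1$ diffeomorphism, defined on all tuples with $P,\Omega\succ0$ (for the STS, on all $\Omega\succ0$), maps it onto an LMI set.
\end{Definition}

Both $\mathcal A$ and the diffeomorphism may depend on the data in any way. Strict LMIs are covered, since $F\succ0$ if and only if $\left[\begin{smallmatrix}F&I\\I&F'\end{smallmatrix}\right]\succeq0$ for some $F'$. Intersections, affine images and preimages, and dual cones of LMI sets are LMI sets \cite{GN,Scheiderer}.

The \emph{tangent cone} of a set $\mathcal C$ at a point $p$ of its closure consists of all limits of $(p_j-p)/t_j$ with $p_j\in\mathcal C$ and $t_j\downarrow0$. A diffeomorphism acts on it linearly. For convex $\mathcal C$ it is the double dual cone of $\mathcal C-p$. Hence \emph{the tangent cones of an LMI-equivalent set, at points with $P,\Omega\succ0$, are LMI sets.}

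\subsection{Multi-step data-based representation}
Fix $x_0$ and a constant input $u$. For $w_0,\dots,w_{h-1}\in\R^n$, put
\[
x_{t+1}=\hat Ax_t+\hat Bu+\eps Lw_t,\qquad z_t=R\begin{bmatrix}x_t\\u\end{bmatrix}.
\]
Let $W=[w_0\cdots w_{h-1}]$ and $Z=[z_0\cdots z_{h-1}]$, and let $w,z$ stack their columns. Hats denote the values for $w=0$. Then
\begin{equation}\label{eq:lft}
x_h=\hat x_h+\eps Hw,\qquad z=\hat z+\eps Tw ,
\end{equation}
where $H=[\hat A^{h-1}L\ \cdots\ L]$. The $(t,j)$ block of $T$ is $R\left[\begin{smallmatrix}\hat A^{t-1-j}L\\0\end{smallmatrix}\right]$ for $j<t$ and zero otherwise.

\begin{Lemma}[\emph{Exact representation}]\label{le:gram}
The sequence $x_0,\dots,x_h$ is a trajectory of some plant in $\Sigma_\eps$ under the input $u$ if and only if $Z^\top Z-W^\top W\succeq0$.
\end{Lemma}
\begin{proof}
The first statement says that $W=\Delta Z$ with $\|\Delta\|\le1$, which implies the second. Conversely, the second makes $Za\mapsto Wa$ a well-defined contraction on $\operatorname{im}Z$. Extend it by zero on the orthogonal complement.
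\end{proof}

This is Douglas' lemma \cite{Douglas}; constraints of this type are also used in \cite{Couthures}. For $h=1$ it gives one quadratic inequality, so the S-lemma shows that $\mathcal E_K(\eps)$ and $\mathcal S(\eps)$ are LMI sets.

\subsection{A generic condition on the nominal plant}
The next assumption is used only for the nonexistence results.

\begin{Assumption}[\emph{Rank condition}]\label{as:rank}
For every nonzero real symmetric array $(c_{ij})_{0\le i,j\le h}$,
\[
\operatorname{rank}\sum_{i,j}c_{ij}\hat A^iLL^\top(\hat A^\top)^j\ge n-2h .
\]
\end{Assumption}

\begin{Lemma}[\emph{Genericity}]\label{le:generic}
For every invertible $L$, Assumption~\ref{as:rank} holds for all $\hat A$ outside a proper algebraic set.
\end{Lemma}
\begin{proof}
Assume $n>2h$. Replacing $\hat A$ by $L^{-1}\hat AL$ reduces the claim to $L=I$. The complex matrices $\hat A$ for which some nonzero complex symmetric $c$ violates the bound form an algebraic set, because projection along a projective space is Zariski closed. It suffices to find one matrix outside it.

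Take $\hat A^\top e_l=\sqrt l\,e_{l+1}$ for $l<n$ and $\hat A^\top e_n=0$. Let $s\ge0$ be the largest $j-i$ with $c_{ij}\ne0$. The $(l',l)$ entry of the sum vanishes if $l'-l>s$. For $1\le l\le n-h$, its $(l+s,l)$ entry is
\[
\sqrt{(l)_s}\,\sum_ic_{i,i+s}\,(l+s)_i,\qquad(l)_i:=l(l+1)\cdots(l+i-1).
\]
The sum over $i$ is a nonzero polynomial in $l$ of degree at most $h$. We thus have a triangular submatrix with at least $n-2h$ nonzero diagonal entries.
\end{proof}

For $\lambda\in\R^n$ define
\[
\Theta(\lambda):=L^\top\big[(\hat A^\top)^{h-1}\lambda\ \cdots\ \lambda\big],\quad\Gamma(\lambda):=\Theta(\lambda)^\top\Theta(\lambda),
\]
so that $\lambda^\top Hw=\langle\Theta(\lambda),W\rangle$. If $\Gamma(\lambda,\cdot)$ maps onto $\Sy^h$, then $\Gamma(\lambda)\succ0$. Indeed, $\Theta(\lambda)a=0$ gives $a^\top\Gamma(\lambda,\cdot)a=0$, and so $a=0$.

\begin{Lemma}[\emph{Choice of vectors}]\label{le:choice}
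Let Assumption~\ref{as:rank} hold, and let $\Lambda\subseteq\R^n$ be a subspace of codimension at most $\ell$.
\begin{enumerate}
\item If $n-2h-2\ell\ge1$, the values of $\Gamma$ on $\Lambda$ span $\Sy^h$.
\item If $n-2h-2\ell\ge\nu$, then $\Gamma(\lambda,\Lambda)=\Sy^h$ for some $\lambda\in\Lambda$.
\item Let $\mathcal B$ be a subspace and $\mathcal I\subseteq\{0,\dots,h\}$, with $\dim\mathcal B+|\mathcal I|\le n-2h$. For almost every $x$, the vectors $\hat A^ix$, $i\in\mathcal I$, are linearly independent modulo $\mathcal B$.
\end{enumerate}
\end{Lemma}
\begin{proof}
For $0\ne c\in\Sy^h$, the form $\langle c,\Gamma\rangle$ has rank at least $n-2h-2\ell$ on $\Lambda$. This proves 1).

Next, let linear maps $T_c$ on a space $\mathcal V$ depend linearly on $c\in\R^s$ and have rank at least $s$ for $c\ne0$. The set $\{(c,v)\mid\|c\|=1,\ T_cv=0\}$ has dimension at most $(s-1)+(\dim\mathcal V-s)$. Hence almost every $v$ has $T_cv\ne0$ for all $c\ne0$. For 2), apply this to the matrices of the forms $\langle c,\Gamma\rangle$ on $\Lambda$. For 3), apply it to $\sum_{i\in\mathcal I}c_i\hat A^i$ followed by the quotient map. That sum has rank at least $n-2h$, by Assumption~\ref{as:rank} with $c_{ij}=c_ic_j$.
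\end{proof}

\section{An Obstruction to Exact LMIs}\label{sec:obs}
This section gives a criterion for a tangent cone not to be an LMI set. The criterion is stable under perturbation, so we will only have to verify it in the limit $\eps\to0$. We repeatedly use a consequence of compactness:

\smallskip
\noindent(C) If $a,b$ are continuous on a compact set, $a\ge0$, and $b>0$ wherever $a=0$, then $a+tb>0$ for all small $t>0$.

\begin{Definition}[\emph{Frame}]
A \emph{frame} of a quadratic map $\G$ with values in a $\nu$-dimensional space consists of pairwise $\G$-orthogonal vectors $\xi_0,\dots,\xi_3$ such that $\G(\xi_0)=0$, the linear map $\G(\xi_0,\cdot)$ is onto, and $\G(\xi_1),\G(\xi_2),\G(\xi_3)$ are linearly independent.
\end{Definition}

A frame is linearly independent, as one sees by pairing a linear relation with $\xi_1,\xi_2,\xi_3$. It can exist only if $\nu\ge3$, that is, $h\ge2$.

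The next proof follows the method of \cite{Scheiderer,Fawzi}. Its first step is an instance of Hilbert's eight-point construction, with the inequality of \cite{Blekherman}. Its second step uses the factorization of \cite{GPT}.

\begin{Lemma}[\emph{Local obstruction}]\label{le:local}
Let $\G_0:\R^{\nu+4}\to\R^\nu$ have a frame. Let $\G$ be a quadratic map close enough to $\G_0$, and put $\mathcal Z=\G^{-1}(0)$. Suppose that a set $\mathcal Q$ of quadratic forms, all nonnegative on $\mathcal Z$, contains every form that is positive on $\mathcal Z\setminus\{0\}$. Then $\mathcal Q$ is not an LMI set.
\end{Lemma}
\begin{proof}
\emph{Step 1: a quartic that is not a sum of squares.} Call a zero $\xi$ of $\G$ \emph{good} if $\G(\xi,\cdot)$ is onto and the following holds. There are a basis $\xi,\xi_1,\xi_2,\xi_3$ of its kernel and a quadratic form $g$ on $\R\times\R^3\times\R^\nu$, positive definite on the last factor, such that
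\[
F(t,v):=g\big(t^2,tv,q(v)\big),\qquad q(v):=\G\Big(\sum_{i=1}^3v_i\xi_i\Big),
\]
is a positive definite quartic and not a sum of squares.

The frame vector $\xi_0$ is a good zero of $\G_0$. To see this, choose coordinates in $\R^\nu$ with $q(v)=(v_1^2,v_2^2,v_3^2,0,\dots,0)$, and let
\begin{align*}
g(a,v,y)={}&\mu\Big[(y_1-a)^2+(y_2-a)^2\\
&\quad+(2y_3+3v_1-5a)^2+\sum_{i>3}y_i^2\Big]\\
&+(a+v_2)(2v_3-v_1+3a)+a^2/100 .
\end{align*}
In $F$, the bracket vanishes only at multiples of $(1,v)$, where $v$ is one of the eight points $(1,\pm1,\pm1)$, $(-1,\pm1,\pm2)$. There $F(1,v)$ equals $8.01$ at $(1,1,1)$, $16.01$ at $(-1,1,2)$, and $0.01$ at the other six points. By (C), $F$ is positive definite for large $\mu$.

Every polynomial $\pi$ of degree at most two satisfies $\sum\pi(v)/(v_1v_2v_3)=0$, summed over these points. By symmetry only the monomial $v_2v_3$ needs checking, and it gives $\sum1/v_1=0$. If $F(1,\cdot)=\|\pi\|^2$ for a vector $\pi$ of such polynomials, the triangle inequality would give
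\[
\sqrt{8.01}\le\tfrac12\sqrt{16.01}+\big(3+\tfrac32\big)\sqrt{0.01}<2.5 ,
\]
which is false.

The sums of squares form a closed cone. Goodness is therefore an open condition on pairs $(\G,\xi)$ with $\G(\xi)=0$. By the implicit function theorem, the good zeros of any $\G$ near $\G_0$ form a nonempty smooth manifold, open in $\mathcal Z$.

\emph{Step 2: an LMI gives smooth square roots.} Suppose $\mathcal Q=\{p\mid\exists s:\mathcal A(p,s)\succeq0\}$. Restrict $(p,s)$ to the affine hull of the feasible set, and remove the common kernel of the feasible matrices. The LMI is now strictly feasible. Append a diagonal entry $1$ to $\mathcal A$. By semidefinite duality, each affine function that is nonnegative on the feasible set equals $\langle NN^\top,\mathcal A\rangle$ there, for some square matrix $N$.

Apply this to the evaluation $p\mapsto p(\xi)$ for $\xi\in\mathcal Z$. We obtain $N(\xi)$ such that
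\begin{equation}\label{eq:factor}
p(\xi)=\big\|\mathcal A(p,s)^{1/2}N(\xi)\big\|_{\rm F}^2\quad\text{for all feasible }(p,s).
\end{equation}
The map $N$ can be chosen semialgebraic. It is then $C^3$ on a dense open subset of the smooth part of $\mathcal Z$ \cite{Dries}. Fix a good zero $\xi$ near which $N$ is $C^3$, together with its $\xi_i$, $g$, $q$ and $F$.

\emph{Step 3: rescaling.} Choose a linear map $E$ with $2\G(\xi,Ey)=-y$, and give the point $a\xi+\sum v_i\xi_i+Ey$ the coordinates $(a,v,y)$. Then
\[
\G=-ay+q(v)+O\big(\|y\|(\|v\|+\|y\|)\big).
\]
Near $\xi$, the set $\mathcal Z\cap\{a=1\}$ is thus a smooth graph $y(v)=q(v)+O(\|v\|^3)$. Consider the forms $g_t(a,v,y):=g(t^2a,tv,y)$. On the graph,
\begin{equation}\label{eq:gt}
g_t(1,v,y(v))=F(t,v)+O\big(\|(t,v)\|^5\big).
\end{equation}
For small $t>0$, therefore, $g_t$ is positive on a fixed conic neighborhood of $\pm\xi$ in $\mathcal Z\setminus\{0\}$. The nonnegative form $g_0$ vanishes at a point of $\mathcal Z$ only if $y=0$. Then $q(v)=0$, so $F(0,v)=0$ and $v=0$. By compactness, $g_t$ is positive on the rest of $\mathcal Z\setminus\{0\}$ as well. Hence $g_t\in\mathcal Q$ for small $t>0$.

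By \eqref{eq:factor}, $g_t(1,v,y(v))=\|\phi_t(v)\|^2$ on a small closed ball. The vector $\phi_t$ has a fixed number of entries, all in one finite-dimensional space of $C^3$ functions. They are uniformly bounded, and hence uniformly bounded in the $C^3$ norm. Let $\pi_t$ be the second-order Taylor polynomial of $v\mapsto t^{-2}\phi_t(tv)$ at $0$. For each fixed $v$, the Taylor remainder is $O(t)$. So \eqref{eq:gt} gives $\|\pi_t(v)\|^2\to F(1,v)$ as $t\downarrow0$. The coefficients of $\pi_t$ are thus bounded, and a limit point $\pi$ satisfies $F(1,\cdot)=\|\pi\|^2$. This contradicts goodness.
\end{proof}

Let $f_p$ be a quadratic form that depends affinely on a parameter $p$, and let $\G$ be a quadratic map into $\Sy^h$. Write $\mathcal C_>(f,\G)$ for the set of $p$ such that $f_p(\xi)>0$ whenever $\xi\ne0$ and $\G(\xi)\succeq0$. Define $\mathcal C_\ge(f,\G)$ in the same way with $f_p(\xi)\ge0$.

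\begin{Lemma}[\emph{Stable criterion}]\label{le:crit}
Suppose that a pair $(f^0,\G^0)$, a point $p_*$ and a matrix $D\succ0$ satisfy:
\begin{enumerate}
\item[a)] $f^0_{p_*}-\langle D,\G^0\rangle$ is positive semidefinite, with kernel $\mathcal N$;
\item[b)] every quadratic form on $\mathcal N$ is the restriction of some $f^0_p$;
\item[c)] the restriction of $\G^0$ to $\mathcal N$ has a frame.
\end{enumerate}
Then each $(f,\G)$ close enough to $(f^0,\G^0)$ has a point $\tilde p$, tending to $p_*$ as $(f,\G)\to(f^0,\G^0)$, with the following property. If $\mathcal C_>(f,\G)\subseteq\mathcal C\subseteq\mathcal C_\ge(f,\G)$ in a neighborhood of $\tilde p$, then $\tilde p$ lies in the closure of $\mathcal C$, and the tangent cone of $\mathcal C$ at $\tilde p$ is not an LMI set.
\end{Lemma}
\begin{proof}
Write $f_p-\langle D,\G\rangle$ in blocks $\Psi_{ij}$ along $\mathcal N\oplus\mathcal N^\perp$. At $(p_*,f^0,\G^0)$ we have $\Psi_{11}=0$, $\Psi_{12}=0$ and $\Psi_{22}\succ0$. The Schur complement $\Psi_{11}-\Psi_{12}\Psi_{22}^{-1}\Psi_{21}$ vanishes there, and its derivative in $p$ is onto by b). The implicit function theorem gives a point $\tilde p$ near $p_*$ at which it vanishes for $(f,\G)$.

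Thus $f_{\tilde p}-\langle D,\G\rangle$ is positive semidefinite. Its kernel is $\iota\mathcal N$, for a linear map $\iota$ close to the inclusion. Property b) persists for $f$ on $\iota\mathcal N$.

Since $D\succ0$, the form $f_{\tilde p}$ is nonnegative on $\{\G\succeq0\}$, and its zero set there is $\mathcal Z:=\iota\mathcal N\cap\G^{-1}(0)$. Put $\dot f_\delta:=f_{\tilde p+\delta}-f_{\tilde p}$. We claim that the tangent cone is
\begin{equation}\label{eq:cone}
\mathcal K=\{\delta\mid\dot f_\delta\ge0\text{ on }\mathcal Z\}.
\end{equation}
Every tangent vector lies in $\mathcal K$, because $\mathcal C\subseteq\mathcal C_\ge$ locally. If $\dot f_\delta>0$ on $\mathcal Z\setminus\{0\}$, then $\tilde p+t\delta\in\mathcal C_>$ for small $t>0$, by (C). Such $\delta$ exist by b), so they are dense in $\mathcal K$. This proves the claim, and also that $\tilde p$ lies in the closure of $\mathcal C$.

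Extend the frame to a basis of a subspace $\mathcal U\subseteq\mathcal N$ of dimension $\nu+4$ on which $\G^0(\xi_0,\cdot)$ is still onto. Let $\mathcal Q$ consist of the restrictions of $\dot f_\delta$, $\delta\in\mathcal K$, to $\iota\mathcal U$. These forms are nonnegative on $\mathcal Z\cap\iota\mathcal U$. Conversely, take a form on $\iota\mathcal U$ that is positive on $(\mathcal Z\cap\iota\mathcal U)\setminus\{0\}$. Extend it to $\iota\mathcal N$ and add a large multiple of the squared distance to $\iota\mathcal U$. By (C), the result is positive on $\mathcal Z\setminus\{0\}$. By b), the original form belongs to $\mathcal Q$.

Lemma~\ref{le:local}, applied to $\G\circ\iota$ on $\mathcal U$, shows that $\mathcal Q$ is not an LMI set. As $\mathcal Q$ is a linear image of $\mathcal K$, neither is $\mathcal K$.
\end{proof}

\section{Event-Triggered Control}\label{sec:ets}
We first show that exact LMIs for the ETS do not exist under Assumption~\ref{as:rank}, in high dimension and for small radius. We then solve the co-design problem by other means.

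\subsection{Nonexistence of exact LMIs}
\begin{Theorem}[\emph{No exact LMI for the ETS}]\label{th:ets}
Let $h\ge2$ and $n\ge30h^2+hm$, and let Assumption~\ref{as:rank} hold. Let $\hat B$, $R$, $K$ and $\sigma_1,\sigma_2\in[0,1)$ be arbitrary, subject to the nominal plant having a certificate, i.e., $\mathcal E_K(0)\ne\emptyset$. Then there is $\eps_0>0$ such that, for $0<\eps<\eps_0$, neither $\mathcal E_K(\eps)$ nor $\mathcal E(\eps)$ is LMI-equivalent. One $\eps_0$ serves for all $(\hat A,\hat B,L,R,K)$ in a neighborhood of the given tuple.
\end{Theorem}
\begin{proof}
Write $\zeta=(x,\bar x)$, $M\zeta:=\hat A^hx+\hat B_hK\bar x$, and
\[
F_{(P,\Omega)}(\zeta):=\|x\|_P^2-\|M\zeta\|_P^2-\rho_\Omega(\zeta).
\]
Let $\hat G(\zeta):=\hat Z^\top\hat Z$ for the nominal trajectory from $x$ under $u=K\bar x$. Put $d:=3\nu+4$. The bound on $n$ implies
\[
n-2h\ge2(14\nu+12+m)+1,\qquad n-2h\ge hm+h+1 ,
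\]
which covers every use of Lemma~\ref{le:choice} below.

\emph{Step 1: a nominal boundary point with a large kernel.} Let $\mathcal B:=\sum_{j<h}\operatorname{im}\hat A^j\hat B$. By Lemma~\ref{le:choice}, choose $x^{(1)}$ such that $\hat A^ix^{(1)}$, $0\le i\le h$, are independent modulo $\mathcal B$. Then choose $x^{(2)},\dots,x^{(d)}$ in turn, so that the $2d$ vectors $x^{(j)},\hat A^hx^{(j)}$ are independent modulo $\operatorname{im}\hat B_h$. Let $\mathcal X$ be the span of the $x^{(j)}$.

Take $(P_1,\Omega)\in\mathcal E_K(0)$. Choose $S\succeq0$ with kernel $\mathcal X$, so small that $F_{(P_1,\Omega)}(\zeta)\ge\|x\|_S^2$. For $0\preceq P\preceq P_1$, define $\mathcal R(P)$ by
\[
\|x\|_{\mathcal R(P)}^2=\|x\|_S^2+\max_{\bar x}\big\{\|M\zeta\|_P^2+\rho_\Omega(\zeta)\big\}.
\]
The maximand is strictly concave in $\bar x$, uniformly in $P$, and is nonnegative at $\bar x=x$. So $\mathcal R$ is continuous and monotone, and $0\preceq\mathcal R(P)\preceq P_1$. Its iterates from $P_1$ decrease to a fixed point $P_0$.

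Now $\min_{\bar x}F_{(P_0,\Omega)}=\|x\|_S^2$. Hence $F_{(P_0,\Omega)}$ is positive semidefinite, and its kernel $\mathcal N_0$ is the graph of a linear map on $\mathcal X$. Setting $\bar x=x$ gives $P_0\succeq S+M_0^\top SM_0$, where $M_0=\hat A^h+\hat B_hK$. No nonzero $x\in\mathcal X$ has $M_0x\in\mathcal X$, so $P_0\succ0$.

By the choice of $\mathcal X$, the map $M$ is injective on $\mathcal N_0$ and $\mathcal X\cap M\mathcal N_0=\{0\}$. We may therefore prescribe the form $P$ on $\mathcal X$ and make it zero on $M\mathcal N_0$. This shows that
\begin{equation}\label{eq:onto}
P\mapsto F_{(P,0)}|_{\mathcal N_0}\ \text{is onto the quadratic forms on }\mathcal N_0 .
\end{equation}
Let $\zeta_0\in\mathcal N_0$ lie over $x^{(1)}$. Its nominal states equal $\hat A^tx^{(1)}$ modulo $\mathcal B$. They are independent, so $\hat G(\zeta_0)\succ0$.

\emph{Step 2: moving $P_0$ without moving the kernel.} Define $\lambda(\zeta):=P_0M\zeta$ on $\mathcal N_0$, and
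\[
\Lambda:=\big(\mathcal X+\hat A^h\mathcal X+\hat A^hM\mathcal N_0+\operatorname{im}\hat B_h\big)^\perp .
\]
Its codimension is at most $3d+m=9\nu+12+m$. Let $\Upsilon:\mathcal N_0\to\Lambda$ be any linear map. Define $E$ on $\mathcal X\oplus M\mathcal N_0$ by
\[
Ex=(\hat A^h)^\top\Upsilon\zeta,\qquad EM\zeta=\Upsilon\zeta\qquad(\zeta=(x,\bar x)\in\mathcal N_0),
\]
and set $E=0$ on the orthogonal complement. The range of $E$ is orthogonal to $\mathcal X\oplus M\mathcal N_0$. So the symmetric matrix $P'=E+E^\top$ agrees with $E$ on that space. For $\zeta\in\mathcal N_0$ and any $\zeta'=(x',\bar x')$,
\[
F_{(P',0)}(\zeta',\zeta)=(\hat A^hx'-M\zeta')^\top\Upsilon\zeta=0 ,
\]
since $\Upsilon\zeta\perp\operatorname{im}\hat B_h$. For small $t$, we may thus replace $P_0$ by $P_0+tP'\succ0$. The form $F_{(P_0,\Omega)}$ remains positive semidefinite with kernel $\mathcal N_0$, while $\lambda$ becomes $\lambda+t\Upsilon$.

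\emph{Step 3: construction of a frame.} By Lemma~\ref{le:choice}, some $\mu\in\Lambda$ has $\Gamma(\mu,\Lambda)=\Sy^h$. Then $\Gamma(\lambda(\zeta_0)+t\mu,\Lambda)=\Sy^h$ for all but finitely many $t$, because a suitable minor is a nonzero polynomial in $t$. By Step 2 we may assume that $\lambda_0:=\lambda(\zeta_0)$ satisfies $\Gamma(\lambda_0,\Lambda)=\Sy^h$.

Both $\hat G(\zeta_0)$ and $\Gamma(\lambda_0)$ are positive definite, so there is $D\succ0$ with $D\hat G(\zeta_0)D=\Gamma(\lambda_0)$. The quadratic map
\begin{equation}\label{eq:H}
\mathcal H(\zeta):=\hat G(\zeta)-D^{-1}\Gamma(\lambda(\zeta))D^{-1},\qquad\zeta\in\mathcal N_0,
\end{equation}
vanishes at $\zeta_0$. Orthogonality to one vector imposes at most $\nu$ linear conditions. Since $d=3\nu+4$, there are $\zeta_1,\zeta_2,\zeta_3$ such that $\zeta_0,\dots,\zeta_3$ are independent and pairwise $\mathcal H$-orthogonal.

Next choose $\mu_1,\mu_2,\mu_3\in\Lambda$ in turn. We require $\mu_i$ to be $\Gamma$-orthogonal to the three vectors $\lambda(\zeta_j)$ with $j\ne i$, and to the earlier $\mu_j$. This confines $\mu_i$ to a subspace of codimension at most $14\nu+12+m$. By Lemma~\ref{le:choice}, we can make $\Gamma(\mu_1),\Gamma(\mu_2),\Gamma(\mu_3)$ independent.

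Set $\Upsilon\zeta_0=0$ and $\Upsilon\zeta_i=\mu_i$. Use $\nu$ further basis vectors of $\mathcal N_0$ to make $\Gamma(\lambda_0,\Upsilon\,\cdot)$ onto. Let $\mathcal H_t$ be \eqref{eq:H} with $\lambda+t\Upsilon$ in place of $\lambda$ and the same $D$. For every $t$, the $\zeta_i$ are pairwise $\mathcal H_t$-orthogonal and $\mathcal H_t(\zeta_0)=0$. The coefficient of $t$ in $\mathcal H_t(\zeta_0,\cdot)$ is onto, and the coefficients of $t^2$ in $\mathcal H_t(\zeta_i)$, $i=1,2,3$, are independent. These are the leading coefficients, so the $\zeta_i$ form a frame of $\mathcal H_t$ for all but finitely many $t$. By Step 2 we may assume that $\mathcal H$ itself has a frame.

\emph{Step 4: passage to positive radius.} Denote the resulting pair $(P_0,\Omega)$ by $p_0$. Write a general certificate as $p_0+\eps p$, with first component $P$. Substitute $\zeta=\zeta_\parallel+\sqrt\eps\,\zeta_\perp$, where $\zeta_\parallel\in\mathcal N_0$ and $\zeta_\perp\in\mathcal N_0^\perp$. By \eqref{eq:lft}, the left side of \eqref{eq:ets}, divided by $\eps$, is
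\[
f^\eps_p=F_{p_0}(\zeta_\perp)+F_p(\zeta)-2(PM\zeta)^\top Hw-\eps\|Hw\|_P^2 .
\]
This is a quadratic form in $(\zeta_\parallel,\zeta_\perp,w)$, affine in $p$. Let $\G^\eps=Z^\top Z-W^\top W$. By Lemma~\ref{le:gram}, the rescaled set $\mathcal E_K(\eps)$ lies between $\mathcal C_>(f^\eps,\G^\eps)$ and $\mathcal C_\ge(f^\eps,\G^\eps)$ wherever both matrices in $p_0+\eps p$ are positive definite. As $\eps\to0$, the pair tends to
\begin{align*}
f^0_p&=F_{p_0}(\zeta_\perp)+F_p(\zeta_\parallel)-2\langle\Theta(\lambda(\zeta_\parallel)),W\rangle,\\
\G^0&=\hat G(\zeta_\parallel)-W^\top W .
\end{align*}
By \eqref{eq:onto}, choose $p_*$ with $F_{p_*}=\langle D,\hat G\rangle+\langle D^{-1},\Gamma\circ\lambda\rangle$ on $\mathcal N_0$. Then $f^0_{p_*}-\langle D,\G^0\rangle$ equals
\[
F_{p_0}(\zeta_\perp)+\big\|WD^{1/2}-\Theta(\lambda(\zeta_\parallel))D^{-1/2}\big\|_{\rm F}^2 .
\]
This form is positive semidefinite, and its kernel is parametrized by $\zeta_\parallel\in\mathcal N_0$. On the kernel, $\G^0=\mathcal H$, and condition b) is \eqref{eq:onto}. Lemma~\ref{le:crit} applies. For small $\eps$, it gives a point $p_0+\eps\tilde p$ with positive definite components at which the tangent cone $\mathcal K$ of $\mathcal E_K(\eps)$ is not an LMI set. So $\mathcal E_K(\eps)$ is not LMI-equivalent.

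\emph{Step 5: co-design and uniformity.} Let $\mathcal K'$ be the tangent cone of $\mathcal E(\eps)$ at $(p_0+\eps\tilde p,K)$. It contains $\mathcal K\times\{0\}$. By Lemma~\ref{le:gram}, each point of $\mathcal Z$ in \eqref{eq:cone} comes from some $\zeta$ and some plant in $\Sigma_\eps$. For these, the left side of \eqref{eq:ets} is a polynomial in $(P,\Omega,K)$ that is nonnegative on $\mathcal E(\eps)$ and zero at the base point. Its derivative along $\mathcal K'$ is nonnegative. Hence the slice of $\mathcal K'$ with zero gain component is exactly $\mathcal K\times\{0\}$, and $\mathcal K'$ is not an LMI set.

Finally, perturb $(\hat A,\hat B,L,R,K)$. By \eqref{eq:onto} and the Schur complement argument of Lemma~\ref{le:crit}, there is a point near $p_0$ where the perturbed $F$ is positive semidefinite, with a kernel of dimension $d$ near $\mathcal N_0$. Rescaling about it as in Step 4 gives a pair close to the same $(f^0,\G^0)$. So $\eps_0$ is locally uniform.
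\end{proof}

\begin{Remark}[\emph{Looped functionals}]
Under the hypotheses of Theorem~\ref{th:ets}, consider any finite system of LMIs in $P$, $\Omega$ and further variables that implies \eqref{eq:ets} on $\Sigma_\eps$. It must reject some valid pair $(P,\Omega)$. This holds for looped functionals of every finite order, with any summation inequalities and multipliers.
\end{Remark}

\begin{Remark}[\emph{Scope}]
Theorem~\ref{th:ets} concerns exact descriptions of the whole certificate set. It does not exclude LMI hierarchies that converge in the limit, or tests that only decide whether the set is empty. Nor does it cover many-to-one nonlinear parametrizations, such as the one through the slack matrix in \cite[Theorem 2]{Wang}.
\end{Remark}

\subsection{Exact analysis and co-design}
Substitute $Q=P^{-1}$, $\Omega_z=Q\Omega Q$ and $Y=KQ$, and let $p=(Q,\Omega_z,Y)$. By a Schur complement, \eqref{eq:ets} with $P,\Omega\succ0$ is equivalent to positive definiteness of
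\begin{equation}\label{eq:design}
\|a\|_Q^2-\rho_{\Omega_z}(a,b)+\|c\|_Q^2-2c^\top(A^hQa+B_hYb)
\end{equation}
in $(a,b,c)\in\R^{3n}$. Let $\mu(p)$ be the minimum of \eqref{eq:design} over unit vectors and over $\Sigma_\eps$. Since \eqref{eq:design} is linear in $p$, the margin $\mu$ is concave and positively homogeneous. The co-design set is thus convex in these variables, and it is nonempty if and only if $\mu^*:=\max_{\|p\|\le1}\mu(p)>0$, where $\|p\|$ is the Euclidean norm of the entries.

We use the following result \cite[Theorem 1.2, Corollary 1.6]{GP}. Real solvability of $s$ equations of degree at most two in $N$ variables, with integer coefficients, can be decided in time $(2N)^{O(s)}$ times a polynomial in the input length.

\begin{Theorem}[\emph{Exact data-driven tests and co-design}]\label{th:exact}
Let the record, the noise bound and all given parameters be rational. For any dimensions and any radius, membership in $\mathcal E(\eps)$ and in $\mathcal S(\eps)$ can be decided in time $(2nh)^{O(h^2)}$ times a polynomial in the input length. For fixed $h$ and any $\delta\in(0,1)$, a point $p$ with $\|p\|\le1$ and $\mu(p)\ge\mu^*-\delta$ can be computed in time polynomial in the input length and $\log(1/\delta)$.
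\end{Theorem}
\begin{proof}
Completing the square in \eqref{eq:noise} gives rational $\hat A$, $\hat B$, $\eps^2LL^\top$ and $R^\top R$. In the variables $\eps Lw_t$, the states and the matrix $Z^\top Z-W^\top W$ then have rational coefficients.

Start the trajectory at $x_0=Qa$ with $u=Yb$, and replace the last bracket in \eqref{eq:design} by $x_h$. Call the resulting form $f$. By Lemma~\ref{le:gram}, $\mu(p)\le\gamma$ if and only if
\[
Z^\top Z-W^\top W=N^\top N,\quad\|(a,b,c)\|^2=1,\quad f+\tau^2=\gamma
\]
has a solution with $N\in\R^{h\times h}$ and $\tau\in\R$. These are $\nu+2$ quadratic equations in $O(nh+h^2)$ variables. Taking $\gamma=0$ decides membership in $\mathcal E(\eps)$.

For the STS, start at $\alpha x_0$ with $u=\alpha Kx_0$, where $\alpha$ is a new variable. By homogeneity, \eqref{eq:sts} fails if and only if the first equation above and $\rho_\Omega(x_h,\alpha x_0)=-1$ have a common solution.

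For fixed $h$, the function $\mu$ has a Lipschitz constant of polynomial bit length, and $\mu(0)=0$. Bisection on $\gamma$ therefore evaluates $\mu$ to any precision in polynomial time. With such an oracle, the ellipsoid method maximizes a concave function over a ball to accuracy $\delta$ in polynomial time \cite[Theorem 4.3.13]{GLS}.
\end{proof}

\section{Self-Triggered Control}\label{sec:sts}
Put $c_\sigma:=1/(1-\sigma_1)$ and $r:=\sqrt{c_\sigma(c_\sigma-1+\sigma_2)}$. Completing the square shows that \eqref{eq:sts} is equivalent to
\begin{equation}\label{eq:J}
J(\eps):=\max_{[A\ B]\in\Sigma_\eps}\|x_h-c_\sigma x_0\|_\Omega\le r\|x_0\|_\Omega ,
\end{equation}
where $x_h=(A^h+B_hK)x_0$. Note that $r>0$ exactly when $\sigma_1+\sigma_2>0$. In this section $u=Kx_0$ and $\hat y:=\hat x_h-c_\sigma x_0$.

\subsection{Nonexistence of exact LMIs}
\begin{Theorem}[\emph{No exact LMI for the STS}]\label{th:sts}
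Let $h\ge2$, $n\ge7h^2$ and $\sigma_1+\sigma_2>0$, and let Assumption~\ref{as:rank} hold. Suppose that $\hat x_0,\dots,\hat x_{h-1}$ are linearly independent and that $\hat x_h$ is not a multiple of $x_0$. Then there is $\eps_0>0$ such that $\mathcal S(\eps)$ is not LMI-equivalent for $0<\eps<\eps_0$. One $\eps_0$ serves for all $(\hat A,\hat B,L,R,K,x_0)$ in a neighborhood of the given tuple.
\end{Theorem}
\begin{proof}
Let $\mathcal V:=\operatorname{span}\{x_0,\hat y\}$, which has dimension two, and let $\Lambda:=\mathcal V^\perp$. The bound on $n$ gives $n-2h\ge2(3\nu+2)+1$. By Lemma~\ref{le:choice}, we can choose in turn pairwise $\Gamma$-orthogonal $\lambda_0,\dots,\lambda_3\in\Lambda$ such that
\begin{equation}\label{eq:lams}
\Gamma(\lambda_0,\Lambda)=\Sy^h,\quad\Gamma(\lambda_1),\Gamma(\lambda_2),\Gamma(\lambda_3)\text{ independent}.
\end{equation}
This is the only use of Assumption~\ref{as:rank} and of the bound on $n$. Since $\hat G:=\hat Z^\top\hat Z\succ0$, there is $D\succ0$ with $D\hat GD=\Gamma(\lambda_0)$.

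Write $\Omega=C_\eps\,p\,C_\eps$ with $C_\eps:=\Pi_{\mathcal V}+\eps^{-1}\Pi_\Lambda$, and consider trajectories from $\alpha x_0$ under $u=\alpha Kx_0$. In the variables $(\alpha,w)$, define $\G^\eps=Z^\top Z-W^\top W$ and
\[
f^\eps_p=r^2\alpha^2\|x_0\|_p^2-\|\alpha\hat y+\Pi_\Lambda Hw+\eps\Pi_{\mathcal V}Hw\|_p^2 .
\]
By Lemma~\ref{le:gram} and \eqref{eq:J}, the rescaled set $\mathcal S(\eps)$ coincides with $\mathcal C_\ge(f^\eps,\G^\eps)$ on $p\succ0$. The pair extends continuously to $\eps=0$, where $\G^0=\alpha^2\hat G-W^\top W$.

The matrix $H$ is onto, so $\Xi:=\Pi_\Lambda H(D^{-1}\otimes I)H^\top$ is positive definite on $\Lambda$. Since $x_0,\hat y$ are independent and $r>0$, there is a positive definite form $p_{\mathcal V}$ on $\mathcal V$ with
\[
r^2\|x_0\|^2_{p_{\mathcal V}}=\|\hat y\|^2_{p_{\mathcal V}}+\langle D,\hat G\rangle .
\]
For $p_*:=p_{\mathcal V}\oplus\Xi^{-1}\succ0$ we get
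\[
f^0_{p_*}-\langle D,\G^0\rangle=\|w\|^2_{D\otimes I}-\|\Pi_\Lambda Hw\|^2_{\Xi^{-1}} .
\]
In the variable $(D^{1/2}\otimes I)w$, this is the form of an orthogonal projector. It is thus positive semidefinite. Its kernel consists of all $(\alpha,W)$ with $W=\Theta(\lambda)D^{-1}$ and $\lambda\in\Lambda$. In the coordinates $(\alpha,\lambda)$ on the kernel,
\begin{align*}
f^0_p&=r^2\alpha^2\|x_0\|_p^2-\|\alpha\hat y+\Xi\lambda\|_p^2,\\
\G^0&=\alpha^2\hat G-D^{-1}\Gamma(\lambda)D^{-1}.
\end{align*}
The map $(\alpha,\lambda)\mapsto\alpha\hat y+\Xi\lambda$ is injective, and its range does not contain $x_0$. We may prescribe $p$ on that range and set $\|x_0\|_p^2=0$, which gives condition b) of Lemma~\ref{le:crit}. By \eqref{eq:lams}, the vectors $(1,\lambda_0)$ and $(0,\lambda_i)$, $i=1,2,3$, form a frame. Lemma~\ref{le:crit} now proves the first claim. The second follows because $(f^\eps,\G^\eps)$ is jointly continuous in $\eps$ and the listed parameters.
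\end{proof}

If $n\ge30h^2+hm$, the hypothesis on the nominal trajectory holds for every $K$ and almost every $x_0$. This follows from Lemma~\ref{le:choice}, with $\mathcal B$ as in the proof of Theorem~\ref{th:ets}.

\subsection{An LMI with guaranteed conservatism}
The cost bound of Theorem~\ref{th:exact} grows quickly with $h$. We now give an LMI of order $1+n(n+m)+nh$. It keeps the time-invariant matrix $\Delta$ as a variable and uses both $\Delta\Delta^\top\preceq I$ and $\Delta^\top\Delta\preceq I$, as do the relaxations in \cite{Nemirovski,NRV}.

Take variables $\alpha\in\R$, $\Delta\in\R^{n\times(n+m)}$ and $v\in\R^{nh}$, and set $w:=(I_h\otimes\Delta)\hat z+v$. The LMI asks for $N_1,N_2\succeq0$ and $\tau\ge0$ such that the quadratic form
\begin{align}\label{eq:lmi}
&\gamma\alpha^2-\|\alpha\hat y+\eps Hw\|_\Omega^2-\langle N_1,\alpha^2I-\Delta\Delta^\top\rangle\notag\\
&\quad-\langle N_2,\alpha^2I-\Delta^\top\Delta\rangle-\tau\big(\eps^2\|Tw\|^2-\|v\|^2\big)
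\end{align}
is positive semidefinite. Let $\bar J(\eps)^2$ be the infimum of the feasible $\gamma$, and put $\beta:=\|\Omega^{1/2}H\|\,\|T\|\,\|\hat z\|$.

\begin{Theorem}[\emph{Self-triggering LMI}]\label{th:lmi}
Feasibility of \eqref{eq:lmi} with $\gamma=r^2\|x_0\|_\Omega^2$ implies \eqref{eq:sts}. For all $n$, $m$ and $h$, if $\eps\|T\|\le1/4$, then
\[
J(\eps)\le\bar J(\eps)\le J(\sqrt3\,\eps)+7\beta\eps^2 .
\]
\end{Theorem}
\begin{proof}
For a plant in $\Sigma_\eps$, take $\alpha=1$, its matrix $\Delta$, and $v=\eps(I_h\otimes\Delta)Tw$. The three multiplier terms in \eqref{eq:lmi} are then nonnegative before subtraction. So every feasible $\gamma$ is at least $J(\eps)^2$, which proves the first claim and the lower bound.

Let $\mathcal L\Delta:=H(I_h\otimes\Delta)\hat z$ and $J_1(\eps):=\max_{\|\Delta\|\le1}\|\hat y+\eps\mathcal L\Delta\|_\Omega$. Along a trajectory, $\|v\|\le\eps\|T\|(\|\hat z\|+\|v\|)$. Hence
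\begin{equation}\label{eq:first}
|J(\eps)-J_1(\eps)|\le\frac{\beta\eps^2}{1-\eps\|T\|}\qquad\text{if }\eps\|T\|<1 .
\end{equation}

Since $\eps\|T\|<1$, the LMI is strictly feasible: take $\tau$ large, then $N_1,N_2$, then $\gamma$. By semidefinite duality there are finitely many triples $(\alpha_i,\Delta_i,v_i)$, with associated vectors $w^{(i)}$, such that
\begin{gather*}
\bar J(\eps)^2=\sum_i\|\alpha_i\hat y+\eps Hw^{(i)}\|_\Omega^2,\qquad\sum_i\alpha_i^2=1,\\
\sum_i\Delta_i\Delta_i^\top\preceq I,\qquad\sum_i\Delta_i^\top\Delta_i\preceq I,\\
\sum_i\|v_i\|^2\le\eps^2\sum_i\|Tw^{(i)}\|^2 .
\end{gather*}
An orthogonal mixing of the triples preserves these relations. So we may assume $\alpha_1=1$ and $\alpha_i=0$ for $i>1$. We have $\sum_i\|(I_h\otimes\Delta_i)\hat z\|^2\le\|\hat z\|^2$, and therefore $(\sum_i\|v_i\|^2)^{1/2}\le\frac43\eps\|T\|\|\hat z\|$. It follows that
\[
\bar J(\eps)\le\Big(\sum_i\|\alpha_i\hat y+\eps\mathcal L\Delta_i\|_\Omega^2\Big)^{1/2}+\tfrac43\beta\eps^2 .
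\]

Let $s_i$ be independent uniform signs. Haagerup and Musat \cite[Lemma 2.13]{HM} show that the two matrix inequalities above yield a random matrix $\tilde\Delta$ with $\|\tilde\Delta\|\le\sqrt3$ and $\mathbb E[s_i\tilde\Delta]=\Delta_i$. Their statement is for square complex matrices; we pad with zeros, compress, and take real parts. Bessel's inequality for $s_1\hat y+\eps\mathcal L\tilde\Delta$ gives
\begin{align*}
\sum_i\|\alpha_i\hat y+\eps\mathcal L\Delta_i\|_\Omega^2&\le\mathbb E\|\hat y+\eps\mathcal L(s_1\tilde\Delta)\|_\Omega^2\\
&\le J_1(\sqrt3\,\eps)^2 .
\end{align*}
Apply \eqref{eq:first} at radius $\sqrt3\,\eps$, and note that $\frac43+\frac{3}{1-\sqrt3/4}<7$.
\end{proof}

The resulting STS selects the largest $h$, up to a prescribed bound, for which \eqref{eq:lmi} is feasible with $\gamma=r^2\|x_0\|_\Omega^2$. It uses only the one-step bound \eqref{eq:noise}, and needs no lifted noise bounds.

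\subsection{A lower bound for all efficient tests}
\begin{Theorem}[\emph{Hardness}]\label{th:hard}
Fix $1\le\theta<\sqrt2$ and $C\ge0$. For rational STS instances with $h$ given in unary and $\eps\|T\|\le1/4$, it is NP-hard to distinguish
\[
J(\eps)>r\|x_0\|_\Omega\quad\text{from}\quad J(\theta\eps)+C\beta\eps^2<r\|x_0\|_\Omega .
\]
\end{Theorem}
\begin{proof}
For a linear map $\mathcal L_0:\R^{h\times h}\to\R^q$, let $\omega:=\max_{\|\Delta\|\le1}\|\mathcal L_0\Delta\|$. This is the norm of the adjoint map from Euclidean space to matrices with the trace norm. By the gap reduction of Bri\"et, Regev and Saket \cite[Theorem 1.2, Sections 3.1 and 5.1]{BRS}, it is NP-hard to approximate $\omega$ within any constant factor below $\sqrt2$. After scaling and rounding, there is thus a constant $\delta>0$ for which it is NP-hard to distinguish $\omega\ge1+2\delta$ from $\theta\omega\le1-2\delta$, with $\mathcal L_0$ rational.

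Write $\mathcal L_0\Delta=\sum_{t=1}^hH_t\Delta e_t$. Take the state $(a,b_1,\dots,b_h)\in\R^h\times(\R^q)^h$. Let $\hat A$ shift $a$ cyclically, $e_t\mapsto e_{t+1}$, and map $(b_1,\dots,b_h)$ to $(b_2,\dots,b_h,0)$. Set $\hat B=I$, $K=0$, $x_0=(e_1,0)$ and $\sigma_1=0$. Then $\hat y=0$ and $r^2=\sigma_2$.

Let $R_0$ be the projector onto the $a$-coordinates of $\R^{n+m}$, and $\Omega_0$ the projector onto $(a,b_1)$. Put $L_0(a,b):=(0,H_ha,\dots,H_1a)$. With these three matrices, a term injected into $b_{h+1-t}$ at step $t$ reaches $b_1$ at step $h$. Hence $\|\mathcal L\Delta\|_{\Omega_0}=\|\mathcal L_0\Delta_{11}\|$, where $\Delta_{11}$ is the leading $h\times h$ block of $\Delta$.

For $\eta>0$, the matrices
\[
L=L_0+\eta I,\quad R=R_0+\eta I,\quad\Omega=\Omega_0+\eta^2(I-\Omega_0)
\]
are invertible, and $\|x_0\|_\Omega=1$. Since $\|\hat A\|\le1$, a number $\eta$ of polynomial bit length ensures $J_1(\eps)=\eps\omega'$ with $|\omega'-\omega|\le\delta/2$. Choose $\eps<1$ of polynomial bit length with $\eps\|T\|\le1/4$ and $(4+C)\beta\eps<\delta$. Set $\sigma_2=\eps^2$, so that $r\|x_0\|_\Omega=\eps$. By \eqref{eq:first}, the case $\omega\ge1+2\delta$ gives $J(\eps)>\eps$. The other case gives
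\[
J(\theta\eps)+C\beta\eps^2\le(1-\delta)\eps+(4+C)\beta\eps^2<\eps .
\]

It remains to produce data. Since $\hat B=I$, the sequence $0,e_1,0,e_2,\dots,0,e_n,0$ is a noise-free nominal trajectory. Its matrix $Z_d=[X^\top\ U^\top]^\top$ is square and invertible. With $B_w=I$, $S_d=0$, $Q_d=-(Z_d^\top R^\top RZ_d)^{-1}$ and $R_d=\eps^2LL^\top$, the consistent set is exactly \eqref{eq:sigma}.
\end{proof}

\section{Example}\label{sec:ex}
The dimension bounds above are sufficient for generic plants and have not been optimized. The obstruction already occurs in a much smaller system.

\begin{Example}
Let $n=8$, $h=2$, $L=I$ and $\hat A=\operatorname{diag}(a_1,\dots,a_8)$ with $a_i=i/10$. Take any $\hat B$ and $R$, the thresholds $\sigma_1=\sigma_2=0.5$ used in \cite{Wang}, the state $x_0=e_7+e_8$, and any gain with $Kx_0=0$. Neither $\hat x_1$ nor $\hat x_2$ is a multiple of $x_0$. We have $\Lambda=\operatorname{span}\{e_1,\dots,e_6\}$ and
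\[
\Gamma(\lambda)=\sum_i(e_i^\top\lambda)^2\begin{bmatrix}a_i^2&a_i\\a_i&1\end{bmatrix}.
\]
Any three of these matrices are independent, by the Vandermonde determinant. The vectors $\lambda_0=e_4+e_5+e_6$ and $\lambda_i=e_i$, $i=1,2,3$, are pairwise $\Gamma$-orthogonal and satisfy \eqref{eq:lams}. The proof of Theorem~\ref{th:sts} therefore applies. For all small radii, the triggering matrices that allow one sample to be skipped do not form an LMI-equivalent set. The same is true for all nearby plants, gains and states.
\end{Example}

\section{Concluding Remarks}\label{sec:con}
The exactness of data-based LMIs does not extend from one step to longer holds. For generic plants of large enough order and small data ellipsoids, under the nominal conditions of Theorems~\ref{th:ets} and~\ref{th:sts}, the quadratic ETS and STS certificates have no exact LMI description in any $C^1$ coordinates. They can still be tested exactly in polynomial time when the hold length is fixed. For unbounded hold lengths and small radii, the best factor of conservatism that a polynomial-time STS test can achieve, up to second-order terms, lies between $\sqrt2$ and $\sqrt3$ unless $\mathrm P=\mathrm{NP}$. The paper does not determine this factor, nor the smallest order at which exact LMIs fail. In particular, it makes no nonexistence claim for the second-order example of \cite{Wang}.

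\end{document}
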